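# Minimax Estimation of Marginal Rates of Substitution for Monotone Quasi-Concave Regression Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal rate of substitution, a ratio of two partial derivatives, measures how much of one input can replace another. We show that it can be estimated from the axioms of production theory, without smoothness. Let a regression function on $[0,1]^d$, $d\ge2$, take values in $[0,1]$ and be nondecreasing and quasi-concave. It may be discontinuous. The minimax risk for the direction of its gradient is then of exact order $n^{-2/(d+6)}$. Here the loss is squared error on an interior cube, weighted by the size of the gradient; the design density is unknown but bounded away from zero and infinity; and the errors have bounded conditional variance. The same rate holds for marginal rates of substitution wherever the gradient is not small and the denominator is not small relative to it, although the partial derivatives themselves have no uniformly consistent estimator. Under sub-Gaussian errors of known scale, a second estimator needs no bandwidth, runs in polynomial time for fixed $d$, and attains the rate up to a logarithm.

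Keywords: derivative estimation, production functions, quasi-concavity, minimax rates

## 1 Introduction

Many questions in economics turn on ratios of derivatives. A power plant that loses a unit of water needs some amount of capital or labor to keep its output fixed. That amount is the marginal rate of substitution, the slope of the isoquant, and at an interior cost minimum it equals the ratio of the input prices. All the marginal rates of substitution at an input bundle are determined by one object, the direction of the gradient of the production function.

The usual nonparametric approach estimates each partial derivative by smoothing. Examples are local polynomial regression (Fan and Gijbels, 1996) and smoothed difference quotients (Liu and De Brabanter, 2020). Dang (2021), the starting point of this paper, forms the quotients from a local linear forest (Friedberg et al., 2021) and uses the estimated derivatives to examine whether a production function is quasi-concave. The theory for such methods assumes smoothness. With $d$ regressors and bounded second derivatives, the optimal squared error for the gradient is $n^{-2/(d+4)}$ (Stone, 1982). Production theory does not supply this assumption. Its standard axioms say that output is nondecreasing in the inputs and that the set of bundles producing at least a given output is convex. They allow kinks, as in a Leontief technology, as well as plateaus and jumps.

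A second literature replaces smoothness by shape restrictions. For convex regression, Seijo and Sen (2011) prove that least squares estimates subgradients consistently. Concavity, however, excludes increasing returns to scale. The closest work under the weaker axioms is Mukherjee et al. (2024), who compute the monotone quasi-concave least squares estimator and bound its risk for the values of the function. Chen et al. (2021) impose quasi-concavity on a preliminary fit, and Yagi et al. (2019) estimate convex isoquants under a further restriction on returns to scale. We know of no earlier convergence rate for the slopes of isoquants that assumes only the two axioms and boundedness.

In this paper we find the optimal rate. For bounded, nondecreasing, quasi-concave functions of $d\ge2$ inputs it is $n^{-2/(d+6)}$, with no logarithmic factor, in squared error weighted by the size of the gradient on an interior cube. We require a design density bounded away from zero and infinity, and errors with bounded conditional variance. The exponent is the one that two bounded derivatives would give with two more regressors. Separate estimation of numerator and denominator cannot yield such a guarantee, because over this class neither has a uniformly consistent estimator.

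The proof has two main parts. First, the error in the gradient direction is bounded by the output lost when one tries to maximize the function along a random line. Second, nearly optimal points on all lines in a given direction can be described with far fewer bits than the isoquants themselves. We also give a polynomial time estimator based on duality. Under sub-Gaussian errors of known scale it loses only a logarithmic factor, and it adapts to isoquants without kinks.

Section 2 sets up the problem. Section 3 constructs the estimator and gives matching upper and lower bounds. Section 4 treats the polynomial time estimator, and Section 5 concludes. Proofs are in the appendices.

## 2 Marginal Rates of Substitution

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, with $X_i\in[0,1]^d$, $d\ge2$, and
$$Y_i=m(X_i)+e_i,\qquad \mathbb E[e_i|X_i]=0,\qquad \mathbb E[e_i^2|X_i]\le\sigma^2. \tag{1}$$
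Throughout, the regressors have an unknown density $f$ with $0<f_0\le f\le f_1<\infty$ on the cube. Let $\mathcal Q$ be the class of Borel functions $m:[0,1]^d\to[0,1]$ that are nondecreasing in each coordinate and for which every set $\{m\ge z\}$ is convex.

For $m\in\mathcal Q$, the distributional gradient $Dm$ is a vector measure on the open cube, with total variation at most $d$. Write $Dm=\nu\,|Dm|$, where $\nu$ is a field of unit vectors, and let $\nabla m$ be the density of the absolutely continuous part of $Dm$. Then $\nu=\nabla m/|\nabla m|$ almost everywhere on $\{\nabla m\ne0\}$. The marginal rate of substitution between inputs $i$ and $j$ is
$$r_{ij}=\partial_im/\partial_jm=\nu_i/\nu_j .$$

Fix $\kappa\in(0,1/4]$ and put $\Omega=(\kappa,1-\kappa)^d$. The loss of a Borel field of unit vectors $\widehat\nu$ is
$$\Lambda(\widehat\nu,m)=\int_\Omega|\widehat\nu-\nu|^2\,d|Dm|. \tag{2}$$
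For Lipschitz $m$ this is $\int_\Omega|\widehat\nu-\nu|^2|\nabla m|\,dx$. In general, by the coarea formula, it is the squared error integrated along each isoquant and then over output levels. Some weighting is necessary, since multiplying $m$ by a tiny constant hides it in the noise and leaves $\nu$ unchanged. Note that $\Lambda\le4d$.

All lower bounds use the *Gaussian model*, in which $X_i$ is uniform and $e_i\sim N(0,\sigma^2)$ is independent of $X_i$, with $\sigma>0$. They hold already on the subclass $\mathcal Q_\infty\subset\mathcal Q$ of infinitely differentiable functions whose first partial derivatives all lie in $[1/(9d),1/d]$.

**Proposition 1.** *In the Gaussian model,*
$$\liminf_{n\to\infty}\ \inf_{\widehat G}\ \sup_{m\in\mathcal Q_\infty}\mathbb E\int_\Omega|\widehat G-\partial_1m|\,dx>0,$$
*where the infimum is over all estimators.*

Proof: see Appendix A.

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $d,\kappa,f_0,f_1,\sigma$. We write $B$ for the closed unit ball, $\mathbf 1=(1,\dots,1)$, and $\operatorname{vol}$ for Lebesgue measure in the relevant dimension.

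## 3 Estimation of the Gradient Direction

### 3.1 Averaging the Signs of Directional Derivatives

Let $dv$ be the uniform probability measure on the unit sphere and let $\gamma=\int|v_1|\,dv$. By symmetry, every unit vector $a$ satisfies
$$\int\operatorname{sign}(a\cdot v)\,v\,dv=\gamma a. \tag{3}$$
It is therefore enough to estimate the signs of the directional derivatives. Along any line a quasi-concave function first rises and then falls, so these signs are determined by the location of the peak.

For a unit vector $v$, let $\pi$ be the orthogonal projection onto $v^\perp$. We call $\pi K$ the *shadow* of a set $K$. A function on $v^\perp$ is also regarded as a function on $\mathbb R^d$, through $\pi$. We work in the open convex set
$$W=\{\mathbf 1-\lambda(\mathbf 1-x):x\in\Omega,\ 0<\lambda\le1\},$$
which contains $\Omega$ and lies in the cube. Its shape prevents the upper level sets of $m$ from being thin. For $y\in\pi W$, let
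$$M(y)=\sup\{m(x):x\in W,\ \pi x=y\},$$
and put $M(y)=0$ otherwise.

A *slab* of width $\Delta$ in direction $v$ is a set
$$S=\{y+tv:\ y\in A,\ t(y)<t<t(y)+\Delta\}\subset W,$$
where $A\subset v^\perp$ and $t(\cdot)$ are Borel. It proposes a location for the peak on each line that it meets. Its *regret* is
$$R_v(S)=\int_{v^\perp}M(y)\,dy-\frac1\Delta\int_Sm(x)\,dx. \tag{4}$$
Its *sign function* at $y+tv$, for $y\in A$, equals $1$ if $t\le t(y)$, equals $-1$ if $t\ge t(y)+\Delta$, and is linear in $t$ in between. For $y\notin A$ it equals $0$.

**Lemma 1.** *Let $m\in\mathcal Q$, and let $U$ be open and convex with $\Omega\subset U\subset(0,1)^d$. Let $s(x,v)\in[-1,1]$ be Borel, put $u(x)=\int s(x,v)v\,dv$, and let $\widehat\nu$ be a Borel unit field equal to $u/|u|$ wherever $u\ne0$. For $y\in v^\perp$, write $\varphi(t)=m(y+tv)$, $I=\{t:y+tv\in U\}$ and*
$$\operatorname{Err}(v,y)=|D\varphi|(I)-\int_Is(y+tv,v)\,dD\varphi(t).$$
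*Then*
$$\Lambda(\widehat\nu,m)\le\frac4\gamma\int\!\!\int_{v^\perp}\operatorname{Err}(v,y)\,dy\,dv. \tag{5}$$
*If $U=W$ and $s(\cdot,v)$ is the sign function of a slab $S$ in direction $v$, the inner integral is at most $2R_v(S)$.*

Proof: see Appendix B.

Inequality (5) is in the spirit of the Cauchy–Crofton formula. Identity (3) is familiar from one-bit sensing (Plan and Vershynin, 2013). Widening a point into an interval is a standard device in policy learning with continuous actions (Kallus and Zhou, 2018).

### 3.2 A Finite List of Candidate Slabs

Describing a convex body to accuracy $\Delta$ takes of order $\Delta^{-(d-1)/2}$ bits (Bronshtein, 1976). For $1/\Delta$ output levels this gives $\Delta^{-(d+1)/2}$ bits, which is too many for our purpose. A good slab needs less information. At each level we need only a polytope that lies inside the body and has almost the same shadow.

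**Proposition 2.** *Let $d\ge2$, let $v$ be a unit vector, and let $\Delta=4^{-h}$ for an integer $h\ge1$. There is a list of at most $\exp(C\Delta^{-d/2})$ sequences of polytopes, each of length at most $1/\Delta$, with the following property. Let $K_1\supset\dots\supset K_J$ be compact convex subsets of $\sqrt d\,B$, where $J\le1/\Delta$ and $K_J$ contains a ball of radius $\Delta$. Then some sequence $(Q_1,\dots,Q_J)$ in the list satisfies*
$$Q_j\subset K_j,\qquad \pi K_j\subset\pi Q_j+3\Delta B,\qquad j=1,\dots,J.$$
*The constant $C$ depends only on $d$.*

Proof: see Appendix C.

The proof places vertices using a net on a surrounding sphere, following Dudley (1974) and Bronshtein and Ivanov (1975). Recording each vertex separately would cost a factor $\log(1/\Delta)$. We avoid this by recording an ellipsoid around each vertex, relative to an ellipsoid already recorded. Related hierarchies of ellipsoids are used by Arya et al. (2017).

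Add the empty sequence to the list. For each sequence, let $j(y)$ be the largest $j$ with $y\in\pi Q_j$, or $0$ if there is none. Define
$$g(y)=\Delta j(y),\qquad A=\{y:j(y)\ge1\},\qquad t(y)=\min\{t:y+tv\in Q_{j(y)}\}.$$
Form $S$ from $A$ and $t(\cdot)$ as above, and discard the sequence if $S\not\subset W$. The remaining pairs $(g,S)$ make up the candidate list $\mathcal C_v$. The function $g$ is a candidate's guess at $M$, and it vanishes off $\pi S$.

**Lemma 2.** *For every $m\in\mathcal Q$ and every $v$, some $(g^*,S^*)\in\mathcal C_v$ satisfies*
$$m\ge g^*\ \text{on }S^*,\qquad g^*\le M,\qquad\int_{v^\perp}(M-g^*)\,dy\le C\Delta.$$

Proof: see Appendix D.

### 3.3 Selecting a Slab under an Unknown Design

If $f$ were known, we could estimate $\int_Sm$ for each slab and take the largest. Since $f$ may be arbitrarily rough, we compare candidates in pairs, as in Yatracos (1985). Let $\widetilde Y_i$ be $Y_i$ clipped to $[-1/\Delta,1/\Delta]$, and let $P_n$ denote the sample average. Define
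$$T_n(g,S)=\max\Big\{P_n\big[(g-\widetilde Y)1_S\big],\ \max_{(g',S')\in\mathcal C_v}P_n\big[(\widetilde Y-g)1_{S'\cap\{g'>g\}}\big]\Big\}. \tag{6}$$
The first term is large if the slab delivers less output than $g$ promises. The second is large if a rival slab shows that $g$ is too low.

**Algorithm 1** Estimation of the gradient direction

1. Let $\Delta$ be the smallest number $4^{-h}$, with $h$ an integer, that is at least $n^{-2/(d+6)}$. If $\Delta=1$, return $\mathbf 1/\sqrt d$.
2. For each $v$, let $(\widehat g_v,\widehat S_v)$ be the first minimizer of $T_n$ in $\mathcal C_v$.
3. Let $s(\cdot,v)$ be the sign function of $\widehat S_v$, and put $u(x)=\int s(x,v)v\,dv$.
4. Return $\widehat\nu(x)=u(x)/|u(x)|$, or $\mathbf 1/\sqrt d$ if $u(x)=0$.

The list in Proposition 2 is built for one direction and carried to each other direction by a reflection. This makes $s$ a Borel function of $x$, $v$ and the data. The algorithm does not use $f_0$, $f_1$ or $\sigma$.

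### 3.4 Asymptotic Properties of the Estimator

**Theorem 1.** *Under model (1), with $d\ge2$ and $f_0\le f\le f_1$, the estimator of Algorithm 1 satisfies, for all $n\ge1$,*
$$\sup_{m\in\mathcal Q}\mathbb E\,\Lambda(\widehat\nu,m)\le Cn^{-2/(d+6)}.$$

Proof: see Appendix E.

The exponent comes from a balance of two terms. A slab contains of order $n\Delta$ observations and is chosen from $\exp(C\Delta^{-d/2})$ candidates. The stochastic error is thus of order $(\Delta^{-d/2}/(n\Delta))^{1/2}$, and the approximation error is of order $\Delta$.

Theorem 1 gives an unweighted bound for the marginal rates of substitution.

**Corollary 1.** *For $L\ge1$ and $i\ne j$, let $\widehat r_{ij}=\widehat\nu_i/\max(\widehat\nu_j,1/L)$ and*
$$\Omega_L(m)=\{x\in\Omega:\ |\nabla m(x)|\ge1/L,\ \ \partial_jm(x)\ge|\nabla m(x)|/L\}.$$
*Under the assumptions of Theorem 1,*
$$\sup_{m\in\mathcal Q}\mathbb E\int_{\Omega_L(m)}(\widehat r_{ij}-r_{ij})^2dx\le CL^5n^{-2/(d+6)}.$$

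Proof: see Appendix F.

For $m\in\mathcal Q_\infty$ and $L\ge9d$ we have $\Omega_L(m)=\Omega$. The next theorem therefore shows that the dependence on $n$ is optimal in both results.

**Theorem 2.** *In the Gaussian model, for $d\ge2$, $i\ne j$ and all $n\ge1$,*
$$\inf_{\widehat\nu}\sup_{m\in\mathcal Q_\infty}\mathbb E\,\Lambda(\widehat\nu,m)\ge cn^{-2/(d+6)},\qquad\inf_{\widehat r}\sup_{m\in\mathcal Q_\infty}\mathbb E\int_\Omega(\widehat r-r_{ij})^2dx\ge cn^{-2/(d+6)}.$$

Proof: see Appendix G.

## 4 A Polynomial Time Estimator

Algorithm 1 searches lists of exponential size. A cheaper estimator comes from the duality between direct and indirect production functions (Diewert, 1982). Given prices $\omega$, consider the largest output available from bundles that cost less than $x$. This quantity is smallest at prices that support the isoquant through $x$. We replace it by a lower confidence bound and minimize over prices. Simultaneous bounds of this kind are used for shape restricted confidence bands by Dümbgen (2003) and Datta et al. (2024).

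In this section we assume that, for a known $\sigma$,
$$\mathbb E[\exp(\lambda e_i)|X_i]\le\exp(\sigma^2\lambda^2/2)\quad\text{for all real }\lambda. \tag{7}$$
Let $\mathcal A$ consist of the nonempty index sets $\{i:X_i\in T\}$, where $T$ is an intersection of $d+1$ closed half-spaces. Put $\ell_n=((d+1)^2+2)\log(n+1)$, and let $\bar Y_A$ be the mean response over $A$. Define
$$\widehat V(\omega,x)=\max\Big\{\bar Y_A-\sigma\sqrt{2\ell_n/\#A}:\ A\in\mathcal A,\ \ \omega\cdot X_i<\omega\cdot x\ \text{ for all }i\in A\Big\},$$
with $\max\emptyset=-\infty$, and let
$$\widetilde\nu(x)\in\arg\min_{|\omega|=1}\widehat V(\omega,x). \tag{8}$$

Any Borel choice of minimizer may be used. One exists because the criterion is semialgebraic and takes finitely many values for given data. By Sauer's lemma, $\#\mathcal A\le(n+1)^{(d+1)^2}$. The criterion depends on $\omega$ only through its position in an arrangement of $n$ hyperplanes. For fixed $d$, enumeration therefore computes $\widetilde\nu(x)$ in a polynomial number of arithmetic operations.

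**Theorem 3.** *Under the assumptions of Theorem 1 and condition (7), for all $n\ge2$,*
$$\sup_{m\in\mathcal Q}\mathbb E\,\Lambda(\widetilde\nu,m)\le C\Big(\frac{\log n}n\Big)^{2/(d+6)}.$$

Proof: see Appendix H.

The functions used for Theorem 2 have isoquants that bend sharply. When this is excluded, the same estimator converges faster. For $\rho>0$, let $\mathcal Q(\rho)$ consist of the $m\in\mathcal Q$ such that, for every $z$, each point of $\Omega\cap\{m\ge z\}$ lies in the closure of an open ball of radius $\rho$ contained in $\{m\ge z\}$. This bounds the curvature of the isoquants and still allows $m$ to jump.

**Theorem 4.** *Under the assumptions of Theorem 3, with $C$ depending also on $\rho$,*
$$\sup_{m\in\mathcal Q(\rho)}\mathbb E\,\Lambda(\widetilde\nu,m)\le C\Big(\frac{\log n}n\Big)^{2/(d+5)}.$$
*There is $\rho_0=\rho_0(d,\kappa)>0$ such that, for $\rho\le\rho_0$, every estimator has worst case risk at least $cn^{-2/(d+5)}$ over $\mathcal Q(\rho)\cap\mathcal Q_\infty$ in the Gaussian model.*

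Proof: see Appendix I.

## 5 Conclusion

For a bounded regression function, monotonicity and quasi-concavity do not make the marginal products uniformly estimable. They do make the direction of the gradient estimable, at the exact rate $n^{-2/(d+6)}$ in the loss (2), and with it the marginal rates of substitution away from degenerate points. Bounding the curvature of the isoquants improves the exponent only to $2/(d+5)$.

These results are theoretical. The polynomial running time in Section 4 has high degree, and we report no numerical experiments. We do not know whether a polynomial time method can remove the logarithm, or whether a forest or least squares fit can be made to attain these rates.

## References

Ambrosio, L., Fusco, N., and Pallara, D. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

Arya, S., da Fonseca, G. D., and Mount, D. M. "Optimal approximate polytope membership." *Proceedings of SODA*, 270–288, 2017.

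Bárány, I. "Intrinsic volumes and f-vectors of random polytopes." *Mathematische Annalen*, 285:671–699, 1989.

Bárány, I. "Random points and lattice points in convex bodies." *Bulletin of the American Mathematical Society*, 45:339–365, 2008.

Bárány, I. and Larman, D. G. "Convex bodies, economic cap coverings, random polytopes." *Mathematika*, 35:274–291, 1988.

Boucheron, S., Bousquet, O., and Lugosi, G. "Theory of classification: a survey of some recent advances." *ESAIM: Probability and Statistics*, 9:323–375, 2005.

Bronshtein, E. M. "ε-entropy of convex sets and functions." *Siberian Mathematical Journal*, 17:393–398, 1976.

Bronshtein, E. M. and Ivanov, L. D. "The approximation of convex sets by polyhedra." *Siberian Mathematical Journal*, 16:852–853, 1975.

Chen, X., Chernozhukov, V., Fernández-Val, I., Kostyshak, S., and Luo, Y. "Shape-enforcing operators for generic point and interval estimators of functions." *Journal of Machine Learning Research*, 22, 2021.

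Dang, J. "Smoothed nonparametric derivative estimation using random forest based weighted difference quotients." Working paper, University of California, Riverside, 2021.

Datta, A., Mukherjee, S., and Sen, B. "Optimal confidence bands for shape-restricted regression in multidimensions." arXiv:2401.12753, 2024.

Diewert, W. E. "Duality approaches to microeconomic theory." *Handbook of Mathematical Economics*, volume 2. North-Holland, 1982.

Dudley, R. M. "Metric entropy of some classes of sets with differentiable boundaries." *Journal of Approximation Theory*, 10:227–236, 1974.

Dümbgen, L. "Optimal confidence bands for shape-restricted curves." *Bernoulli*, 9:423–449, 2003.

Fan, J. and Gijbels, I. *Local Polynomial Modelling and Its Applications*. Chapman & Hall, 1996.

Friedberg, R., Tibshirani, J., Athey, S., and Wager, S. "Local linear forests." *Journal of Computational and Graphical Statistics*, 30:503–517, 2021.

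Kallus, N. and Zhou, A. "Policy evaluation and optimization with continuous treatments." *Proceedings of AISTATS*, 2018.

Liu, Y. and De Brabanter, K. "Smoothed nonparametric derivative estimation using weighted difference quotients." *Journal of Machine Learning Research*, 21(65):1–45, 2020.

Mukherjee, S., Patra, R. K., Johnson, A. L., and Morita, H. "Least squares estimation of a quasiconvex regression function." *Journal of the Royal Statistical Society, Series B*, 86, 2024.

Plan, Y. and Vershynin, R. "Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach." *IEEE Transactions on Information Theory*, 59:482–494, 2013.

Seijo, E. and Sen, B. "Nonparametric least squares estimation of a multivariate convex regression function." *Annals of Statistics*, 39:1633–1657, 2011.

Stone, C. J. "Optimal global rates of convergence for nonparametric regression." *Annals of Statistics*, 10:1040–1053, 1982.

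Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Yagi, D., Chen, Y., Johnson, A. L., and Morita, H. "An axiomatic nonparametric production function estimator: modeling production in Japan's cardboard industry." arXiv:1906.08359, 2019.

Yatracos, Y. G. "Rates of convergence of minimum distance estimators and Kolmogorov's entropy." *Annals of Statistics*, 13:768–774, 1985.

## A Proof of Proposition 1

Let $w=x_1+\dots+x_d$, $m_0=1/4+w/(2d)$ and $m_1=m_0+\sin(nw)/(4dn)$. Both are increasing functions of $w$ and belong to $\mathcal Q_\infty$. The Kullback–Leibler divergence between the two sample laws is at most $C/n$. However,
$$\int_\Omega|\partial_1m_1-\partial_1m_0|\,dx=\frac1{4d}\int_\Omega|\cos(nw)|\,dx$$
has a positive limit. The two-point bound (Tsybakov, 2009, Chapter 2) gives the result. ∎

## B Proof of Lemma 1

For any unit vector $a$ we have $u\cdot a\le\int|a\cdot v|\,dv=\gamma$, so $|u|\le\gamma$. If $u\cdot\nu>0$, then $\widehat\nu\cdot\nu\ge u\cdot\nu/\gamma$. If $u\cdot\nu\le0$, we use $|\widehat\nu-\nu|^2\le4$. In both cases,
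$$|\widehat\nu-\nu|^2\le\frac4\gamma(\gamma-u\cdot\nu)=\frac4\gamma\int\big(|\nu\cdot v|-s\,\nu\cdot v\big)\,dv.$$
Integrate over $U$ against $|Dm|$, and note that $(\nu\cdot v)|Dm|$ is the directional derivative $D_vm$. For a function of bounded variation, the measures $D_vm$ and $|D_vm|$ are the integrals over $y\in v^\perp$ of the measures $D\varphi$ and $|D\varphi|$ on the lines $y+\mathbb Rv$ (Ambrosio et al., 2000, Section 3.11). This proves (5).

For the last claim, let $I=(\alpha,\beta)$. The function $\varphi$ is quasi-concave with values in $[0,M(y)]$, so
$$|D\varphi|(I)\le2M(y)-\varphi(\alpha+)-\varphi(\beta-).$$
If $y\notin A$, this gives $\operatorname{Err}\le2M(y)$. If $y\in A$, the sign function is the average of $\operatorname{sign}(t_0-t)$ over $t_0\in(t(y),t(y)+\Delta)\subset I$. At a continuity point $t_0$ of $\varphi$,
$$\int_I\operatorname{sign}(t_0-t)\,dD\varphi(t)=2\varphi(t_0)-\varphi(\alpha+)-\varphi(\beta-).$$
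Hence $\operatorname{Err}$ is at most the average of $2(M(y)-\varphi(t_0))$. Integrating over $y$ gives $2R_v(S)$. ∎

## C Proof of Proposition 2

Constants here depend only on $d$. A convex body is a compact convex set with nonempty interior. Say that an invertible affine map $F$ *fits* a convex body $N$ if $F(B)\subset N\subset F(3dB)$.

**Step 1: recording one body relative to another.** For each integer $k\ge1$ there is a set $\mathcal G_k$ of at most $e^{Ck}$ affine maps such that every convex body $N\subset2^kB$ with $\operatorname{vol}N\ge2^{-k}$ is fitted by a member of $\mathcal G_k$.

Indeed, John's theorem gives $G_0x=a+Tx$ with $G_0(B)\subset N\subset G_0(dB)$. Here $|a|,\|T\|\le2^k$ and $|\det T|\ge c2^{-k}$, so $\|T^{-1}\|\le C2^{dk}$. Round the entries of $a$ and $T/2$ to a grid of mesh $c2^{-dk}$, and call the resulting affine map $G$. There are at most $e^{Ck}$ possible outcomes. If $c$ is small, then $G_0^{-1}Gx=a'+T'x$ with $|a'|\le1/20$ and $\|T'-\mathrm{Id}/2\|\le1/20$. It follows that $G(B)\subset G_0(B)$ and $G(3dB)\supset G_0(dB)$, so $G$ fits $N$.

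Now suppose that $F$ fits $N$, and that a convex body $N'$ satisfies $N'\subset x+\lambda(N-x)$ for some $x\in N$ and $\lambda\ge1$. Then $F^{-1}N'\subset9d\lambda B$ and $\operatorname{vol}F^{-1}N'\ge\operatorname{vol}B\cdot\operatorname{vol}N'/\operatorname{vol}N$. Also $\operatorname{vol}N'\le\lambda^d\operatorname{vol}N$. Thus $F\circ G$ fits $N'$ for some $G\in\mathcal G_k$, whenever
$$k\ge C\Big(1+\log\frac{\lambda^{d+1}\operatorname{vol}N}{\operatorname{vol}N'}\Big). \tag{9}$$
The logarithm in (9) is nonnegative.

**Step 2: caps.** Let $\Gamma$ be the sphere of radius $\sqrt d+1$ in $v^\perp$. Fix a convex body $K\subset\sqrt d\,B$. For $\zeta\in\Gamma$, let $p_\zeta$ be the point of $\pi K$ nearest to $\zeta$, and define
$$E_\zeta(x)=|\pi x-\zeta|^2-|p_\zeta-\zeta|^2,\qquad N_b(\zeta)=\{x\in K:E_\zeta(x)\le b\},\quad b>0.$$
Each $N_b(\zeta)$ is a convex body. The function $E_\zeta$ is convex and vanishes at some $x_0\in K$. Therefore
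$$N_{\lambda b}(\zeta)\subset x_0+\lambda(N_b(\zeta)-x_0),\qquad\lambda\ge1. \tag{10}$$
Since $E_\zeta\le C$ on $K$, this implies
$$\operatorname{vol}N_b(\zeta)\ge cb^d\operatorname{vol}K,\qquad b\le1. \tag{11}$$

The nearest point property gives $E_\zeta(x)\ge|\pi x-p_\zeta|^2$ on $K$. For $\zeta'\in\Gamma$, the difference $E_{\zeta'}-E_\zeta$ is an affine function of $\pi x$ with gradient $2(\zeta-\zeta')$, and it is nonpositive at $\pi x=p_{\zeta'}$. Hence $E_{\zeta'}-E_\zeta\le2|\zeta-\zeta'|\sqrt{E_{\zeta'}}$ on $K$, and so
$$E_{\zeta'}\le2E_\zeta+4|\zeta-\zeta'|^2\quad\text{on }K. \tag{12}$$

**Step 3: the polytope.** For $i=0,\dots,h$, fix a $2^{-i}$-net $\Gamma_i\subset\Gamma$ with at most $C2^{i(d-2)}$ points. Choose any points $x_\zeta\in N_\Delta(\zeta)$, $\zeta\in\Gamma_h$, and let $Q\subset K$ be their convex hull. We claim that $\pi K\subset\pi Q+3\Delta B$.

Let $a\in v^\perp$ be a unit vector, and let $p$ maximize $a\cdot p$ over $\pi K$. The ray from $p$ in direction $a$ meets $\Gamma$ at $\zeta'=p+\mu a$ with $\mu\ge1$, and $p_{\zeta'}=p$. Take $\zeta\in\Gamma_h$ with $|\zeta-\zeta'|^2\le\Delta$. By (12),
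$$6\Delta\ge E_{\zeta'}(x_\zeta)=|\pi x_\zeta-p|^2+2\mu\,a\cdot(p-\pi x_\zeta).$$
So the support functions of $\pi K$ and $\pi Q$ differ by at most $3\Delta$, which proves the claim.

It now suffices to record, for each $K_j$ and each $\zeta\in\Gamma_h$, a map $F$ that fits $N_\Delta(\zeta)$. We then take $x_\zeta=F(0)$. It remains to count the possible records.

**Step 4: the count for $d\ge3$.** Treat each $K_j$ separately. For $\zeta\in\Gamma_0$, inequality (11) gives $\operatorname{vol}N_1(\zeta)\ge c\Delta^d$. By Step 1, this body is fitted by one of at most $\Delta^{-C}$ fixed maps.

For $i\ge1$ and $\zeta\in\Gamma_i$, put $b=4^{-i}$ and fix a parent $\zeta'\in\Gamma_{i-1}$ with $|\zeta-\zeta'|^2\le4b$. By (12),
$$N_b(\zeta)\subset N_{18b}(\zeta'),\qquad N_{4b}(\zeta')\subset N_{24b}(\zeta).$$
By (10), Step 1 applies to $N=N_{4b}(\zeta')$ and $N'=N_b(\zeta)$, with $\lambda=9/2$ and $\operatorname{vol}N/\operatorname{vol}N'\le24^d$. A map fitting $N'$ is therefore obtained from the parent's map by one of a bounded number of choices. The logarithm of the number of records for one body is at most
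$$C\log(1/\Delta)+C\sum_{i=1}^h2^{i(d-2)}\le C\Delta^{-(d-2)/2}.$$
There are at most $1/\Delta$ bodies, which gives the result.

**Step 5: the count for $d=2$.** Now $\Gamma$ has two points, and we use the nesting of the bodies. Fix $\zeta\in\Gamma$. Let $N^j$ be the set $N_\Delta(\zeta)$ for $K_j$, and let $\delta_j=\operatorname{dist}(\zeta,\pi K_j)^2$. The $\delta_j$ are nondecreasing and bounded by $C$.

The set $N^{j+1}$ lies in the cap of $K_j$ with parameter $b=\Delta+\delta_{j+1}-\delta_j$. By (10), Step 1 applies to $N^j$ and $N^{j+1}$ with $\lambda_j=1+(\delta_{j+1}-\delta_j)/\Delta$. Let $k_j$ be the least integer allowed by (9).

By (11), $c\Delta^4\le\operatorname{vol}N^j\le C$ for all $j$. In particular, $N^1$ is fitted by a member of $\mathcal G_{k_0}$ with $k_0\le C\log(1/\Delta)$. The volume ratios telescope, and $\sum_j\log\lambda_j\le C/\Delta$. Thus
$$\sum_{j=0}^{J-1}k_j\le C\Big(J+\sum_j\log\lambda_j+\log(1/\Delta)\Big)\le C/\Delta.$$
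There are at most $2^{C/\Delta}$ sequences of positive integers with such a sum. Each allows at most $e^{C/\Delta}$ choices of maps. Doing this for both points of $\Gamma$ completes the proof. ∎

## D Proof of Lemma 2

For a level $z$, define
$$K_z=W\cap\{m\ge z\},\qquad K_z^-=\{x:\operatorname{dist}(x,\mathbb R^d\setminus K_z)\ge\Delta\}.$$
The sets $K_z^-$ are compact, convex and decreasing in $z$.

Suppose that $K_z\neq\emptyset$, and let $r=\sup_{x\in K_z}|\mathbf 1-x|_\infty$. The diameter of $K_z$ is at most $\sqrt d\,r$. Choose $x\in K_z$ with $|\mathbf 1-x|_\infty\ge r/2$. By the definition of $W$, every coordinate of $\mathbf 1-x$ is at least $\kappa r/2$. The open cube $\mathbf 1-(\kappa r/2)(\mathbf 1-\Omega)$ lies in $W$, and its points exceed $x$ in every coordinate. By monotonicity it lies in $K_z$. Hence $K_z$ contains an open ball of radius $\eta r$, where $\eta=\kappa/8$. Call its center $o$.

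If $\eta r\ge2\Delta$, then $K_z^-$ contains a ball of radius $\Delta$. By convexity it also contains $(1-\theta)x'+\theta o$ for every $x'\in K_z$, where $\theta=\Delta/(\eta r)$. So every point of $K_z$ is within $\sqrt d\,\Delta/\eta$ of $K_z^-$. If $\eta r<2\Delta$, then $K_z$ has diameter at most $C\Delta$, and $\operatorname{vol}\pi K_z\le C\Delta$.

By Steiner's formula, enlarging a convex set of bounded diameter by $C\Delta$ adds volume at most $C'\Delta$. In both cases, therefore,
$$\operatorname{vol}(\pi K_z\setminus\pi K_z^-)\le C\Delta. \tag{13}$$
This holds for every $\Delta\in(0,1)$.

Let $J$ be the largest $j\le1/\Delta$ for which $K_{j\Delta}^-$ contains a ball of radius $\Delta$, with $J=0$ if there is no such $j\ge1$. Apply Proposition 2 to $K_\Delta^-,\dots,K_{J\Delta}^-$, using the empty sequence if $J=0$. Put $Q_j=\emptyset$ for $j>J$. The preceding bounds give $\operatorname{vol}(\pi K_{j\Delta}\setminus\pi Q_j)\le C\Delta$ for all $1\le j\le1/\Delta$.

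Let $(g^*,S^*)$ be the resulting pair. Each segment of $S^*$ has length $\Delta$ and starts at a point of $Q_j\subset K^-_{j\Delta}$, where $j=j(y)$. It therefore lies in $K_{j\Delta}$. Thus $S^*\subset W$, $m\ge g^*$ on $S^*$, and $g^*\le M$. Finally,
$$M\le\Delta1_{\pi W}+\Delta\sum_j1_{\pi K_{j\Delta}},\qquad g^*\ge\Delta\sum_j1_{\pi Q_j}.$$
Subtracting and integrating gives $\int(M-g^*)\le C\Delta$. ∎

## E Proof of Theorem 1

Since $\Lambda\le4d$, we may assume $\Delta\le1/4$. Fix $v$. Let $T$ be the criterion (6) with $\widetilde Y$ replaced by $m$ and $P_n$ replaced by integration against $f$. Taking $(g',S')=(g,S)$ shows that $T\ge0$.

**Stochastic error.** Up to sign, each average in (6) is $P_nZ$, where $Z=(\widetilde Y-g(X))1_H(X)$ and $H$ is a subset of a slab. Thus $P(X\in H)\le C\Delta$. We have $|Z|\le2/\Delta$ and $\mathbb EZ^2\le C\Delta$. Since $|Y-\widetilde Y|\le\Delta Y^2$, also
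$$\Big|\mathbb EZ-\int_H(m-g)f\Big|\le C\Delta^2.$$
The number of variables $Z$ is at most $\exp(C\Delta^{-d/2})$, and $\Delta^{-d/2}/n\le\Delta^3$ by the choice of $\Delta$. Bernstein's inequality and a union bound give
$$\mathbb E\max_{\mathcal C_v}|T_n-T|\le C\Big(\sqrt{\frac{\Delta\cdot\Delta^{-d/2}}n}+\frac{\Delta^{-d/2}}{n\Delta}+\Delta^2\Big)\le C\Delta^2.$$

For the candidate of Lemma 2, the first term of $T$ is nonpositive. The second is at most $f_1\Delta\int(M-g^*)\le C\Delta^2$, because $m\le M$ on every slab. Since $(\widehat g_v,\widehat S_v)$ minimizes $T_n$,
$$\mathbb E\,T(\widehat g_v,\widehat S_v)\le C\Delta^2. \tag{14}$$

**From the criterion to the regret.** Let $(g,S)$ be any candidate, and write $T=T(g,S)$. Comparison with $(g^*,S^*)$ gives
$$T\ge\int_{S^*\cap\{g^*>g\}}(m-g)f\ge f_0\Delta\int_{v^\perp}(g^*-g)_+\,dy.$$
By Lemma 2, it follows that
$$D:=\int_{v^\perp}(M-g)_+\,dy\le C\Delta+\frac T{f_0\Delta}.$$
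Since $M-m\ge0$ on $S$, the first term of the criterion gives
$$f_0\int_S(M-m)\le\int_S(M-g)f+\int_S(g-m)f\le f_1\Delta D+T.$$
As $g=0$ off $\pi S$, the integral of $M$ over $v^\perp\setminus\pi S$ is at most $D$. Therefore
$$R_v(S)=\int_{v^\perp\setminus\pi S}M+\frac1\Delta\int_S(M-m)\le C\Big(\Delta+\frac T\Delta\Big).$$
By (14), $\mathbb ER_v(\widehat S_v)\le C\Delta$, uniformly in $v$. Lemma 1 with $U=W$ now gives $\mathbb E\Lambda(\widehat\nu,m)\le C\Delta$, and $\Delta\le4n^{-2/(d+6)}$. ∎

## F Proof of Corollary 1

On the unit ball, the map $a\mapsto a_i/\max(a_j,1/L)$ has Lipschitz constant at most $2L^2$. Almost everywhere on $\Omega_L(m)$ it sends $\nu$ to $r_{ij}$. On that set we also have $dx\le L|\nabla m|\,dx\le L\,d|Dm|$. The integral is therefore at most $4L^5\Lambda(\widehat\nu,m)$. ∎

## G Proof of Theorem 2

By symmetry, take $(i,j)=(1,2)$. Use the linear coordinates
$$w=x_1+\dots+x_d,\qquad t=x_1-x_2,\qquad y=(x_3,\dots,x_d),$$
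where $y$ is absent if $d=2$. For small $a>0$, let $\tau=a$ and $\psi(t)=\sqrt{t^2+a^2}$. We keep the letter $\tau$ so that the construction can be reused in Appendix I.

**Construction.** Put $Z_0=w-(\psi(t)+|y|^2)/8$ and $\Phi(x)=(Z_0,t,y)$. The map $\Phi$ has constant Jacobian determinant, and its inverse is Lipschitz on bounded sets, uniformly in $a$. So $\Phi(\Omega)$ contains a ball of fixed radius around $\Phi(\mathbf 1/2)$, a point with $t=0$. In this ball, choose $N\ge ca^{-d/2}$ disjoint open boxes with centers $(z_k,t_k,y_k)$, where $t_k=0$, and half-widths $(a,\tau,\sqrt a,\dots,\sqrt a)$. Their preimages $H_k\subset\Omega$ have volume of order $\tau a^{d/2}$.

Let $b$ be a smooth function, compactly supported in $(-1,1)^d$, that equals its second argument on $[-1/2,1/2]^d$. For $\theta\in\{0,1\}^N$ and a small constant $\varepsilon=\varepsilon(d)>0$, define
$$\Psi_\theta(z,t,y)=z+\frac{\psi(t)+|y|^2}8+\varepsilon a\sum_k\theta_k\,b\Big(\frac{z-z_k}a,\frac{t-t_k}\tau,\frac{y-y_k}{\sqrt a}\Big).$$

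In the variables $(t/\tau,y/\sqrt a)$, the Hessian of $(\psi+|y|^2)/(8a)$ is at least a fixed positive multiple of the identity on the boxes. The Hessian of the last term, divided by $a$, is $O(\varepsilon)$. Hence $\Psi_\theta$ is convex in $(t,y)$ if $\varepsilon$ is small. For small $\varepsilon$ we also have $\partial_z\Psi_\theta\in[1/2,3/2]$, and on the cube its partial derivatives in $t$ and $y$ are at most $1/2$ in absolute value.

Define $Z_\theta(x)$ by $\Psi_\theta(Z_\theta,t,y)=w$, and let $m_\theta=(Z_\theta+d)/(3d)$. This function is smooth, with values in $[0,1]$. The sets $\{Z_\theta\ge z\}=\{w\ge\Psi_\theta(z,t,y)\}$ are convex, and
$$\nabla Z_\theta=\frac{(1-\partial_t\Psi_\theta,\ 1+\partial_t\Psi_\theta,\ \mathbf 1-\nabla_y\Psi_\theta)}{\partial_z\Psi_\theta}. \tag{15}$$
All coordinates of (15) lie in $[1/3,3]$, so $m_\theta\in\mathcal Q_\infty$.

**Separation.** For fixed $(t,y)$, the map $z\mapsto\Psi_\theta-(\psi+|y|^2)/8$ is increasing and fixes all points outside the boxes. Hence $Z_\theta=Z_0$ outside $\bigcup_kH_k$, and on $H_k$ the function $Z_\theta$ depends on $\theta$ only through $\theta_k$. We may also assume $|Z_\theta-Z_0|\le a/4$.

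Consider the part of $H_k$ where $|Z_0-z_k|<a/4$, $|t-t_k|<\tau/2$ and $|y-y_k|_\infty<\sqrt a/2$. It is a fixed fraction of $H_k$. On it, changing $\theta_k$ changes $\partial_t\Psi_\theta(Z_\theta,t,y)$ by exactly $\varepsilon a/\tau$. By (15),
$$\partial_t\Psi_\theta=\frac{\nu_2-\nu_1}{\nu_2+\nu_1}=\frac{1-r_{12}}{1+r_{12}}.$$
Since $\nu_1$ and $\nu_2$ are bounded away from zero, both $\nu$ and $r_{12}$ change by at least $ca/\tau$. Also $|\nabla m_\theta|\ge c$. So for either loss and any estimate, the losses on $H_k$ under $\theta_k=0$ and $\theta_k=1$ sum to at least $c(a/\tau)^2\tau a^{d/2}$.

**Testing.** Changing one $\theta_k$ gives a Kullback–Leibler divergence of at most $Cna^2\tau a^{d/2}$ between the sample laws. If this is at most $1/2$, their total variation distance is at most $1/2$. Assouad's argument (Tsybakov, 2009, Section 2.7), applied to the disjoint sets $H_k$, then bounds the average risk over $\theta$ below by
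$$cN(a/\tau)^2\tau a^{d/2}. \tag{16}$$
With $\tau=a$, we may take $a=cn^{-2/(d+6)}$, and (16) is at least $ca$. ∎

## H Proof of Theorem 3

Consider the event on which both of the following hold:

1. For every $A\in\mathcal A$, the mean error over $A$ is at most $\sigma\sqrt{2\ell_n/\#A}$ in absolute value.
2. Every simplex $T$ with $P(T)\ge C\ell_n/n$ contains at least $nP(T)/2$ design points, where $P$ is the law of $X$.

The first property fails with probability at most $1/n$, by (7) and a union bound conditional on the design. So does the second, for $C$ large, by the relative deviation inequality (Boucheron et al., 2005, Section 5)
$$\Pr\Big(\sup_T\frac{P(T)-P_n(T)}{\sqrt{P(T)}}>\epsilon\Big)\le4(2n+1)^{(d+1)^2}e^{-n\epsilon^2/4}.$$
The complement of the event contributes at most $8d/n$ to the risk. We work on the event from now on.

Let $\Delta\in(0,1)$ and $V=C_1\ell_n/(n\Delta^2)$, with $C_1$ a large constant. Call a point $q$ *$z$-central* if every open half-space whose closure contains $q$ meets $\{m\ge z\}$ in volume at least $V$. The set $F_z$ of these points is convex and lies in the interior of $\{m\ge z\}$.

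**Step 1: the estimate points toward central points.** For $x$ in the open cube, put $\underline m(x)=\liminf_{x'\to x}m(x')$. If $z>\underline m(x)$, then $x$ is not in the interior of the convex set $\{m\ge z\}$. Some open half-space with $x$ on its boundary therefore misses this set. Property 1 gives $\min_\omega\widehat V(\omega,x)\le z$. Letting $z$ decrease,
$$\widehat V(\widetilde\nu(x),x)\le\underline m(x). \tag{17}$$
We claim that
$$q\in F_z\ \text{ and }\ \underline m(x)<z-\Delta\quad\Longrightarrow\quad\widetilde\nu(x)\cdot(q-x)>0. \tag{18}$$
Otherwise the convex set $\{m\ge z\}\cap\{x':\widetilde\nu(x)\cdot(x'-x)<0\}$ has volume at least $V$. By John's theorem it contains a simplex of volume at least $cV$. By property 2, this simplex holds at least $cC_1\ell_n/\Delta^2$ design points. For $C_1$ large, property 1 then gives $\widehat V(\widetilde\nu(x),x)\ge z-\Delta$, which contradicts (17).

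**Step 2: the error on a line.** Apply Lemma 1 with $s(x,v)=\operatorname{sign}(\widetilde\nu(x)\cdot v)$ and any admissible $U$. By (3), the field in that lemma is $\widetilde\nu$. Let $M_U(y)$ be the supremum of $\varphi$ over $I$. We always have $\operatorname{Err}(v,y)\le4M_U(y)$.

Suppose that the line $y+\mathbb Rv$ contains a $z$-central point $y+t_0v$, not necessarily in $U$. Write $\varphi=\varphi_1+\varphi_2$, with $\varphi_1=\min(\varphi,z-\Delta)$. Then $\varphi_1$ is nondecreasing to the left of $t_0$, nonincreasing to its right, and constant near $t_0$.

To the left of $t_0$, the measure $D\varphi_1$ is carried by $\{t:\varphi(t-)<z-\Delta\}$. At these points $\underline m<z-\Delta$, so $s=1$ by (18). In the same way, $s=-1$ on a set carrying $D\varphi_1$ to the right of $t_0$. Thus $\varphi_1$ contributes nothing to the error, and
$$\operatorname{Err}(v,y)\le2|D\varphi_2|(I)\le4(M_U(y)-z+\Delta)_+.$$
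Use the largest positive multiple $z$ of $\Delta$ for which the line has a $z$-central point, or $z=0$ if there is none. For each higher multiple $j\Delta<M_U(y)$, the line meets $U\cap\{m\ge j\Delta\}$ and misses $F_{j\Delta}$. Integrating in $y$ and applying (5),
$$\Lambda(\widetilde\nu,m)\le C\Delta+C\sup_{v,z}\operatorname{vol}\big(\pi(U\cap\{m\ge z\})\setminus\pi F_z\big). \tag{19}$$

**Step 3: most lines contain a central point.** Take $U=W$, so that $U\cap\{m\ge z\}=K_z$. We use the following consequence of the cap covering theory of Bárány and Larman (1988); see also Bárány (2008). If $P_0\subset\mathbb R^k$ is a convex body and $\epsilon>0$, then
$$\operatorname{vol}\{y\in P_0:\operatorname{vol}(P_0\cap(2y-P_0))\le\epsilon\operatorname{vol}P_0\}\le C_k\,\epsilon^{2/(k+1)}\operatorname{vol}P_0. \tag{20}$$
For $k=1$ this is immediate. Bárány (1989) applies estimates of this type to projections in studying random polytopes.

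Assume $K_z\neq\emptyset$. Let $K$ be its closure and $P_0=\pi K$. By (13), and by (20) with $k=d-1$, all $y\in P_0$ outside a set of volume $C\Delta$ have two properties. The chord of $K$ above $y$ has length at least $2\Delta$, and the set $O=\{\xi:y\pm\xi\in P_0\}$ has volume at least $\Delta^{d/2}$.

Fix such a $y$. Let $q$ be the midpoint of the chord, and let $Z=K\cap(2q-K)$. For $\xi\in O$, choose $x_\pm\in K$ with $\pi x_\pm=y\pm\xi$. Their midpoint lies on the chord. Let $x_0$ be its reflection in $q$, which also lies on the chord. The two points $(x_\pm+x_0)/2$ belong to $K$ and are symmetric about $q$. Hence $\pi Z\supset y+O/2$.

The chord length of $Z$ in direction $v$ is a nonnegative concave function on $\pi Z$, and it is at least $2\Delta$ at $y$. Comparison with a cone gives
$$\operatorname{vol}Z\ge\frac{2\Delta}d\operatorname{vol}\pi Z\ge c\Delta^{(d+2)/2}.$$
Every half-space whose closure contains $q$ contains at least half the volume of $Z$. So $q\in F_z$, provided that $V\le c\Delta^{(d+2)/2}$.

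This condition holds for $\Delta=C_2(\ell_n/n)^{2/(d+6)}$ with $C_2$ large. Then (19) gives $\Lambda\le C\Delta$. If this choice of $\Delta$ is not below $1$, the theorem follows from $\Lambda\le4d$. ∎

## I Proof of Theorem 4

**Upper bound.** Use (19) with $U=\Omega$ and $\Delta=C_2(\ell_n/n)^{2/(d+5)}$. As before, we may assume $\Delta<\min(\rho,1)$. Let $O_z$ be the set of centers of the open balls of radius $\rho$ contained in $\{m\ge z\}$. This set is convex, and by assumption
$$\Omega\cap\{m\ge z\}\subset O_z+\rho B.$$
Let $q\in O_z+(\rho-\Delta)B$. An open half-space whose closure contains $q$ cuts a cap of height at least $\Delta$ from one of these balls. The cap has volume at least $c\Delta^{(d+1)/2}$, with $c$ depending on $\rho$. This exceeds $V$ if $C_2$ is large. Thus $F_z\supset O_z+(\rho-\Delta)B$. Steiner's formula bounds the volume in (19) by $C\Delta$, which proves the upper bound.

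**Lower bound.** Repeat Appendix G with $\psi(t)=t^2$ and $\tau=\sqrt a$. The rescaled Hessian is now bounded below for all $t$, so the centers $t_k$ can range over a grid. This gives $N\ge ca^{-(d+1)/2}$ boxes. The divergence is at most $Cna^{(d+5)/2}$, so we may take $a=cn^{-2/(d+5)}$. The bound (16) is again at least $ca$.

It remains to check that $m_\theta\in\mathcal Q(\rho)$. For fixed $z$, the function $G(x)=w-\Psi_\theta(z,t,y)$ on $\mathbb R^d$ has Hessian bounded by a constant depending only on $d$. Also $\nabla G\cdot(1,1,0,\dots,0)=2$, so $|\nabla G|\ge\sqrt2$. By Taylor's formula, there is $\rho_1(d)>0$ such that each boundary point of $\{G\ge0\}$ is touched from inside by a ball of any radius $\rho\le\rho_1$.

A point of $\{G\ge0\}$ within distance $\rho$ of the boundary lies in the closed ball that touches at its nearest boundary point. Any other point of the set is itself the center of a ball of radius $\rho$ inside the set. If the point is in $\Omega$ and $\rho\le\kappa/2$, the ball also lies in the cube. So we may take $\rho_0=\min(\rho_1,\kappa/2)$. ∎
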